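# Positivity Limits the Completion of Matrix Product Operators from Random Pauli Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography of a matrix product operator (MPO) can be posed as completion of its Pauli coefficient tensor. For tensors of bounded spikiness and condition number, Cai, Li, Zhang and Zhang gave a local guarantee for online Riemannian gradient descent (oRGD): the squared error contracts by $1-\eta/4$ per uniformly random entry, with $\eta^{-1}$ quadratic in the number $n$ of sites. Density matrices never have bounded spikiness, and we prove that no other hypothesis on the state can restore this guarantee. For **every** $n$-qubit density matrix of bond dimension at most $r$, that rate forces $\eta\le O(n)e^{-\Omega(n/r^2)}$, and restricted isometry on the tangent space needs correspondingly many samples. Conversely, we prove local convergence of oRGD under a fourth-moment condition and construct pure states for which $\operatorname{poly}(n)e^{O(n/r)}$ samples per halving of the error suffice. The lower bounds rest on an inequality, sharp up to a constant, between purity and operator Schmidt rank. It also shows that the largest stabilizer 2-Rényi entropy of a matrix product state of bond dimension $\chi$ is $n-\Theta(1+n/\chi^2)$. Finally, we give a state of bond dimension four for which imposing positivity reduces the number of exact random entries needed for constant accuracy from $\Omega(2^n)$ to $O(n\log n)$.

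## I. Introduction

### A. Background

Uniformly random Pauli observables are a standard design for quantum state tomography. They determine low-rank density matrices [3] and satisfy a restricted isometry property [4], but these results use more than $2^n$ observables. An MPO of bond dimension $r$ has only $O(nr^2)$ parameters. Polynomial guarantees for such states are known from local measurements under invertibility conditions [5], [6], and from global Haar random measurements [7].

Cai, Li, Zhang and Zhang [1] proposed to keep the random Pauli design and treat the problem as tensor-train (TT) completion, building on [2]. Their local guarantee for oRGD uses $O(n^2r^2\log(1/\varepsilon))$ observables when the spikiness and condition number of the coefficient tensor are regarded as constants. Their model keeps Hermiticity and drops positivity, which they expect to have little effect on the number of observables [1, Sec. III-A].

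The unit trace, however, makes the spikiness of every $n$-qubit state at least $2^{n/2}$. This observation concerns a single entry, whose value is known in advance, so it says little about the algorithm. The guarantee might survive under a weaker hypothesis, or at least for a well-chosen family of states.

Existing lower bounds do not decide this. Those for Pauli tomography [8] and for nonadaptive tomography of structured states [9], [10] count copies of specially constructed hard states. Here we need a bound on the number of observables that holds for the *easiest* state.

The question is related to nonstabilizerness. The fourth moment of the coefficient tensor of a pure state defines its stabilizer entropy $M_2$, which is at most $n-1+o(1)$ [11]. Random matrix product states (MPS) have large nonstabilizerness [12]. Lami, Haug and De Nardis [13] found that their fourth moment approaches the Haar value on the scale $n/\chi^2$, and convergence in $1/\chi^2$ was observed numerically for ground states in [14]. Giampaolo [15] bounds the nonlocal part of nonstabilizerness across one cut. These works leave open whether a specially designed MPS can have a much flatter Pauli spectrum than a random one.

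### B. Main Results

Our main result bounds the best case over all quantum states.

**Theorem 1** (Informal version of Theorem 5 and Corollary 2). *Sample $n$-qubit Pauli observables uniformly. Consider either restricted isometry on the TT tangent space, or halving the error by warm-started oRGD at the rate of [1].*

1. *Every density matrix of bond dimension at most $r$ needs $\Omega(n^{-1})e^{\Omega(n/r^2)}$ samples.*
2. *Some pure state of bond dimension at most $r$ needs only $\operatorname{poly}(n)e^{O(n/r)}$ samples.*

Polynomial complexity in this sense therefore requires $r=\Omega(\sqrt{n/\log n})$, and it is attained once $r\ge n/\log n$. The formal theorem of [1] is not contradicted, since its step size depends on the spikiness.

*The first ingredient is a purity inequality* (Theorem 2). It implies that a positive MPO puts far more weight than the uniform distribution on Pauli strings with runs of identities. We convert this bias into $n/4$ orthogonal tangent directions that uniform sampling almost entirely misses (Theorem 4). No injectivity, conditioning or translation invariance is assumed.

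*The second ingredient is the kurtosis of the coefficient tensor.* Its minimum over states of bond dimension at most $r$ is $e^{\Theta(1+n/r)}$ (Theorem 3), so the scale found in [13] is optimal among all pure and mixed states. Kurtosis can also replace spikiness in the analysis of oRGD (Theorem 6).

Theorem 1 concerns the stated rate, and by itself it does not exclude slower convergence in polynomial time. For mixing states, including outputs of constant-depth circuits, we prove more: under Gaussian noise, no method can distinguish two of them with a subexponential sample size and signal-to-noise ratio (Proposition 1). We also exhibit a state for which the positivity constraint gives an exponential saving (Proposition 2).

### C. Notation

Calligraphic letters denote tensors, except that $\mathcal P_{\mathbb V}$ is the orthogonal projection onto a subspace $\mathbb V$. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral (or Euclidean) norms, and $\ominus$ for a relative orthogonal complement. For a string $s$, the substrings $s_S$, $s_{<k}$ and $s_{>k}$ have their usual meanings. The index $\omega$ is uniform on $\{0,1,2,3\}^n$. Throughout, $n\ge2$, and $c,C$ are positive absolute constants that may change between statements.

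## II. Preliminaries

### A. Pauli Coefficient Tensor and Sampling

Let $P_0=I$, let $P_1,P_2,P_3$ be the Pauli matrices, and put $P_s=P_{s_1}\otimes\cdots\otimes P_{s_n}$. The *coefficient tensor* of a Hermitian matrix $\rho$ is
$$\mathcal T(s)=2^{-n/2}\operatorname{Tr}(P_s\rho).$$
It is real, and $\|\mathcal T\|_F=\|\rho\|_F$. For a density matrix, $\mathcal T(0,\dots,0)=2^{-n/2}$ and $\|\mathcal T\|_F\le1$. Hence the spikiness $2^n\|\mathcal T\|_\infty/\|\mathcal T\|_F$ is at least $2^{n/2}$.

*Pauli distribution and kurtosis.* As in direct fidelity estimation [16], we use the distribution $p(s)=\mathcal T(s)^2/\|\mathcal T\|_F^2$. Define
$$|\mathcal T|_4=\big(\mathbb E\,(2^n\mathcal T(\omega))^4\big)^{1/4},\qquad K(\mathcal T)=\frac{|\mathcal T|_4^4}{\|\mathcal T\|_F^4}=4^n\sum_sp(s)^2 .$$
For a pure state, $K=\sum_s\langle\psi|P_s|\psi\rangle^4$ and $M_2=n-\log_2K$.

*Observations.* Let $\omega_0,\omega_1,\dots$ be independent copies of $\omega$, and let $\mathcal E_t=2^ne_{\omega_t}$, where $e_s$ is a standard basis tensor. We observe $\omega_t$ and
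$$Y_t=\langle\mathcal E_t,\mathcal T^*\rangle+z_t .$$
Given $\omega_t$ and the past, the noise $z_t$ has mean zero and variance at most $\sigma^2$. Note that $\mathbb E\langle\mathcal E_t,\mathcal X\rangle^2=\|\mathcal X\|_F^2$ for fixed $\mathcal X$.

### B. Fixed TT Rank Manifold and Online RGD

For $0\le k\le n$, the separation $\mathcal T^{\langle k\rangle}$ is the $4^k\times4^{n-k}$ reshaping of $\mathcal T$. Let $\mathbb U_k$, $\mathbb V_k$ and $r_k$ be its column space, row space and rank. Then $r_0=r_n=1$ and
$$\mathbb U_k\subseteq\mathbb U_{k-1}\otimes\mathbb R^4,\qquad \mathbb V_{k-1}\subseteq\mathbb R^4\otimes\mathbb V_k. \tag{1}$$
The *bond dimension* of $\rho$ is $\max_kr_k$. It equals $\chi^2$ for an MPS of bond dimension $\chi$. We write $\lambda_{\min}(\mathcal T)$ for the least nonzero singular value of any separation.

Tensors of TT rank $\mathbf r=(r_1,\dots,r_{n-1})$ form a smooth manifold $\mathbb M_{\mathbf r}$ of dimension $\operatorname{dof}\le4n\max_kr_k^2$ [17]. Its tangent space at $\mathcal T$ is
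$$\mathbb T=\sum_{k=1}^n\mathbb U_{k-1}\otimes\mathbb R^4\otimes\mathbb V_k. \tag{2}$$
This becomes an orthogonal direct sum if, for $k<n$, the $k$-th term is replaced by its subspace $((\mathbb U_{k-1}\otimes\mathbb R^4)\ominus\mathbb U_k)\otimes\mathbb V_k$.

Let $\mathbf r$ be the TT rank of the target $\mathcal T^*$. The oRGD iteration is
$$\mathcal T_t^+=\mathcal T_t-\eta\,(\langle\mathcal E_t,\mathcal T_t\rangle-Y_t)\,\mathcal P_{\mathbb T_t}\mathcal E_t,\qquad \mathcal T_{t+1}=\operatorname{TTSVD}_{\mathbf r}(\mathcal T_t^+), \tag{3}$$
where $\mathbb T_t$ is the tangent space at $\mathcal T_t$. The analysis in [1] also trims large entries of $\mathcal T_t^+$. Our lower bound covers both versions, and our upper bound is for (3).

We need one property of TTSVD [18, Thm. 2.2]. If each $\mathcal W^{\langle k\rangle}$ is within Frobenius distance $d_k$ of a matrix of rank $r_k$, then $\operatorname{TTSVD}_{\mathbf r}(\mathcal W)$ has TT rank at most $\mathbf r$ and is within $(\sum_kd_k^2)^{1/2}$ of $\mathcal W$.

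## III. Positivity and the Pauli Distribution

### A. Purity and Operator Schmidt Rank

For positive semidefinite $\rho$ on $A\otimes B$, the bound $\|\rho\|_F^2\le\dim(A)\|\operatorname{Tr}_A\rho\|_F^2$ is standard [19, Lemma 13.32]. We need a bound in terms of the *operator Schmidt rank*, the least number of terms in an expansion $\rho=\sum_kX_k\otimes Y_k$. Passing to a purification does not supply one, because the bond dimension of a purification is not bounded in terms of that rank [20].

**Theorem 2** (Purity inequality). *If $\rho\succeq0$ on $A\otimes B$ has operator Schmidt rank at most $R$, then*
$$\|\rho\|_F^2\le7\sqrt R\,\|\operatorname{Tr}_A\rho\|_F^2 .$$

A maximally entangled state gives equality with $1$ in place of $7$. The proofs of Theorems 2–6 follow Section VI.

For $S\subseteq\{1,\dots,n\}$, call $k<n$ a *wall* of $S$ if exactly one of $k,k+1$ lies in $S$. Let $w(S)$ be the number of walls.

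**Corollary 1.** *For a density matrix of bond dimension at most $r$ and every $S$,*
$$p(s_S=0)\ge\tfrac17\,2^{-|S|}\,r^{-w(S)/2}. \tag{4}$$

*Proof.* Summing over the bond indices at the walls writes $\rho$ as a sum of at most $r^{w(S)}$ products across $S$ and its complement. Parseval's identity gives the weight-enumerator relation [21]
$$\sum_{s:\,s_S=0}\mathcal T(s)^2=2^{-|S|}\|\operatorname{Tr}_S\rho\|_F^2 .$$
Now apply Theorem 2. ∎

Thus a given interval of length $\ell$ carries only identities with $p$-probability at least $2^{-\ell}/(7r)$. Under uniform sampling the probability is $4^{-\ell}$.

### B. The Flattest States of a Given Bond Dimension

**Theorem 3** (Minimal kurtosis). *Let $r\ge1$ be an integer.*

*(a) Every $n$-qubit density matrix of bond dimension at most $r$ satisfies*
$$K\ge\max\Big\{\frac54,\ \frac1{37}\Big(1+\frac1{5r}\Big)^{n-1}\Big\}.$$

*(b) There is a pure state whose density matrix has bond dimension at most $r$, with $K\le e^{C(1+n/r)}$ and $\lambda_{\min}\ge(4n)^{-20}$.*

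*In particular, the maximum of $M_2$ over $n$-qubit MPS of bond dimension at most $\chi$ is $n-\Theta(1+n/\chi^2)$, uniformly in $n$ and $\chi$.*

The moment calculation behind (b) is a Gaussian version of the permutation transfer-matrix method of [12], [13]. The new parts are the converse (a) and the control of $\lambda_{\min}$, which oRGD requires.

## IV. Lower Bounds for Uniform Pauli Sampling

### A. Hidden Tangent Directions

The bias (4) does not imply that $p$ lives on a small set. Section V-B describes a state for which about half of $p$ is spread evenly. The tangent space, however, always contains concentrated directions.

**Theorem 4** (Hidden directions). *Let $a\ge\log_2n$, and suppose that $\delta:=560\,r\sqrt{a/n}<1$. There is a set $\mathbb B$ of indices, depending only on $n$ and $a$, with $\mathbb P(\omega\in\mathbb B)\le2^{-a}$ and the following property. For every density matrix of bond dimension at most $r$, the tangent space at its coefficient tensor contains orthonormal tensors $\mathcal X_1,\dots,\mathcal X_J$, with $n/4\le J\le n$, such that*
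$$\sum_{s\notin\mathbb B}\mathcal X_j(s)^2\le\delta\qquad(1\le j\le J).$$

### B. Consequences for Every State

**Definition 1.** A step size $\eta\in(0,1]$ is *admissible* for $\mathcal T^*$ if the following holds for every $\mathcal T_0$ in some neighborhood of $\mathcal T^*$ in $\mathbb M_{\mathbf r}$. With probability at least $1/2$, noiseless oRGD satisfies
$$\|\mathcal T_t-\mathcal T^*\|_F^2\le2(1-\eta/4)^t\|\mathcal T_0-\mathcal T^*\|_F^2\quad\text{for all }t\le\lceil9/\eta\rceil. \tag{5}$$

This is the noiseless estimate of [1, Thm. 3], required only for long enough to halve the error. The neighborhood may be arbitrarily small.

**Theorem 5** (Lower bounds). *Let $\mathcal T^*$ be the coefficient tensor of any $n$-qubit density matrix of bond dimension at most $r$, with tangent space $\mathbb T$.*

*(a) If, with probability at least $1/2$,*
$$\frac1m\sum_{t<m}\langle\mathcal E_t,\mathcal X\rangle^2\ge\frac12\|\mathcal X\|_F^2\quad\text{for all }\mathcal X\in\mathbb T, \tag{6}$$
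*then $m\ge e^{cn/r^2}/(16n)$.*

*(b) Every admissible step size satisfies $\eta\le160\,n\,e^{-cn/r^2}$.*

*(c) Suppose that $\delta=560r\sqrt{\log_2(16mn)/n}<1$ and that the noise is independent $N(0,\sigma^2)$. Put $\varepsilon^2=n\sigma^2/(m\delta)$. For all sufficiently small $\sigma>0$ and every estimator based on $m$ observations, there is a target in $\mathbb M_{\mathbf r}$, within distance $\varepsilon$ of $\mathcal T^*$, at which the Frobenius error is at least $\varepsilon/100$ with probability at least $1/7$.*

*Remark 1.* In (c), the ratio of $\varepsilon^2$ to the parametric rate $\operatorname{dof}\cdot\sigma^2/m$ is at least $1/(4r^2\delta)$. So in the small-noise limit, no estimator attains that rate near any quantum state unless $\log(mn)=\Omega(n/r^6)$. The targets in (c) range over the Hermitian model of [1] and need not be density matrices.

### C. Mixing States

Call a state *$\xi$-mixing*, for an integer $\xi\ge0$, if $p(E\cap F)\ge\frac12p(E)p(F)$ whenever, for some $k$, the event $E$ depends only on $s_{\le k}$ and $F$ only on $s_{>k+\xi}$.

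For example, a nearest-neighbor circuit of depth $D$ applied to a product state gives a $2D$-mixing state with $r\le16^D$. Indeed, each gate acts orthogonally on two indices of the coefficient tensor, so events with disjoint backward light cones are independent under $p$.

**Proposition 1.** *Let $\rho,\rho'$ be $\xi$-mixing density matrices of bond dimension at most $r$. With independent $N(0,\sigma^2)$ noise, the laws of $m$ observations from $\rho$ and from $\rho'$ are at total variation distance at most*
$$\frac{m(\|\rho\|_F+\|\rho'\|_F)}{\sigma}\exp\Big(-\frac{cn}{r^2(\xi+\log 2r)}\Big).$$

*Proof.* Put $\ell=\lceil\log_2(112r)\rceil$ and $\theta=2^{-\ell}/(14r)$, so that $4^{-\ell}\le\theta/8$ and $\theta\ge c/r^2$. Choose $N=\lfloor n/(\ell+\xi)\rfloor$ intervals of length $\ell$ separated by gaps of length $\xi$. Let $H(s)$ count the intervals on which $s$ vanishes.

By (4) and mixing, $s$ vanishes on each interval with conditional $p$-probability at least $\theta$, given the earlier intervals. Hence $\mathbb E_p2^{-H}\le(1-\theta/2)^N$. Also $\mathbb E\,2^{H(\omega)}\le(1+\theta/8)^N$. By Cauchy–Schwarz,
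$$\frac{\mathbb E|2^n\mathcal T(\omega)|}{\|\rho\|_F}=\sum_s\sqrt{p(s)4^{-n}}\le\big(\mathbb E_p2^{-H}\cdot\mathbb E\,2^{H(\omega)}\big)^{1/2}\le e^{-3N\theta/16}\le2e^{-3n\theta/(16(\ell+\xi))}.$$
The same holds for $\rho'$. The distance between $N(x,\sigma^2)$ and $N(y,\sigma^2)$ is at most $|x-y|/(2\sigma)$. Average over $\omega$ and sum over the $m$ independent observations. ∎

## V. Upper Bounds

### A. Local Convergence without Spikiness

**Theorem 6** (Local convergence). *Let $\mathcal T^*\in\mathbb M_{\mathbf r}$ be scaled so that $\|\mathcal T^*\|_F=1$. Write $K=K(\mathcal T^*)$ and $\lambda=\lambda_{\min}(\mathcal T^*)$, and let*
$$0<\eta\le\frac{\lambda^8}{2^{17}n^2K^2},\qquad \zeta=\frac{\eta\lambda}{96\sqrt n},\qquad 0<\gamma<1 .$$
*Run (3) from $\mathcal T_0\in\mathbb M_{\mathbf r}$ and put $b_t=\|\mathcal T_t-\mathcal T^*\|_F$.*

*(a) If $\sigma=0$ and $b_0^2\le\gamma\zeta^2$, then with probability at least $1-\gamma$ we have $b_t^2\le\gamma^{-1}(1-\eta/2)^tb_0^2$ for all $t\ge0$.*

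*(b) If $b_0^2+2m\eta^2\sigma^2\operatorname{dof}\le\gamma\zeta^2$, then with probability at least $1-2\gamma$,*
$$b_m^2\le\gamma^{-1}\big[(1-\eta/2)^mb_0^2+4\eta\sigma^2\operatorname{dof}\big].$$

*(c) If $m\ge128n^2K^2\lambda^{-8}$, then (6) holds with probability at least $1/2$.*

Apply (a) with $\gamma=1/2$, and (c), to the state in Theorem 3(b). This gives the second half of Theorem 1.

**Corollary 2.** *For all $n$ and $r$, some pure state of bond dimension at most $r$ has an admissible step size $\eta\ge n^{-C}e^{-Cn/r}$. For this state, (6) holds with probability at least $1/2$ whenever $m\ge n^Ce^{Cn/r}$.*

*Remark 2.* For contraction in mean square, the exponent $n/r$ is sharp. Take $\sigma=0$ and $\mathcal T_0=(1+\varepsilon)\mathcal T^*$. Projecting onto $\mathcal T^*$ gives
$$\mathbb E\|\mathcal T_0^+-\mathcal T^*\|_F^2\ge(1-2\eta+\eta^2K)\,b_0^2 .$$
So the tangent step contracts from all nearby points only if $\eta<2/K\le2e^{-cn/r}$. By (8) below, it does contract for the state and step size of Corollary 2.

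### B. An Exponential Gain from Imposing Positivity

**Proposition 2.** *There is a pure $n$-qubit state $\rho^*$ of bond dimension at most $4$ such that each of the following holds with probability at least $0.9$, given $m$ noiseless observations.*

*(a) If $m\le2^n/20$, a whole line of Hermitian unit-trace MPOs of bond dimension at most $4$ fits the data.*

*(b) If $r\ge4$, $0<\varepsilon<1$ and $m\ge Cnr^2\varepsilon^{-2}\log n\,\log(2/\varepsilon)$, every density matrix of bond dimension at most $r$ that fits the data is within Frobenius distance $\varepsilon$ of $\rho^*$.*

Positivity is known to enforce uniqueness in low-rank tomography [22]. Here it separates two models with the same bond dimension exponentially. Part (b) makes no claim about running time.

*Proof.* Let $|u\rangle=|0\rangle^{\otimes n}$, $|v\rangle=e^{i\pi/4}|+\rangle^{\otimes n}$ and $H=|u\rangle\langle v|+|v\rangle\langle u|$. Each $\sqrt2\langle0|P_j|+\rangle$ is a power of $i$, so every coefficient of $H$ equals $\pm\sqrt2\,2^{-n}$. In particular $\|H\|_F^2=2$.

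The matrix $H$ has one positive eigenvalue, one negative eigenvalue and positive trace. Its top eigenvalue $\mu$ is therefore at least $1$. Let $\rho^*$ be the corresponding eigenprojector. Every operator supported on $\operatorname{span}\{u,v\}$, including $\rho^*$, has bond dimension at most $4$.

For (a), use the line $\rho^*+t(|u\rangle\langle u|-|v\rangle\langle v|)$. Its direction has at most $2^{n+1}$ nonzero coefficients, and the sample meets them with probability at most $m2^{1-n}\le0.1$.

For (b), $H\preceq\mu\rho^*$ implies that every density matrix $\rho$ satisfies
$$\langle H,\rho^*-\rho\rangle\ge\mu(1-\operatorname{Tr}\rho\rho^*)\ge\tfrac12\|\rho-\rho^*\|_F^2 .$$
Suppose the two coefficient tensors differ on at most a fraction $\varepsilon^2/8$ of the indices. By Cauchy–Schwarz the left side is then at most $\frac\varepsilon2\|\rho-\rho^*\|_F$, so $\|\rho-\rho^*\|_F\le\varepsilon$.

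It remains to show that the sample meets every larger set of the form $\{s:\mathcal T(s)\ne\mathcal T^*(s)\}$. Each $\mathcal T(s)-\mathcal T^*(s)$ is a polynomial of degree at most $n$ in $N=4nr^2$ real core entries. Any $k$ such polynomials have at most $\binom{kn+N}{N}$ zero patterns [23]. These sets therefore have VC dimension $V=O(N\log n)$. By the net theorem [24], $O(V\gamma^{-1}\log(2/\gamma))$ independent samples meet all of them that have measure above $\gamma$, with probability at least $0.9$. Take $\gamma=\varepsilon^2/8$. ∎

## VI. Technical Lemmas

The telescoping decomposition below comes from the analysis in [1]. Related curvature and retraction estimates appear in [2].

**Lemma 1.** *Let $\mathcal T,\mathcal T'\in\mathbb M_{\mathbf r}$, and let $\mathbb T$ be the tangent space at $\mathcal T$.*

*(a) $\mathcal T'-\mathcal T$ is a sum of mutually orthogonal tensors $\mathcal D_k\in\mathbb U_{k-1}(\mathcal T)\otimes\mathbb R^4\otimes\mathbb V_k(\mathcal T')$, $1\le k\le n$.*

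*(b) $\|\mathcal P_{\mathbb T^\perp}(\mathcal T'-\mathcal T)\|_F\le\|\mathcal T'-\mathcal T\|_F^2/\lambda_{\min}(\mathcal T')$.*

*(c) If $\mathcal X\in\mathbb T$ and $\|\mathcal X\|_F\le\lambda_{\min}(\mathcal T)/2$, then*
$$\|\operatorname{TTSVD}_{\mathbf r}(\mathcal T+\mathcal X)-\mathcal T-\mathcal X\|_F\le\sqrt n\,\|\mathcal X\|_F^2/\lambda_{\min}(\mathcal T).$$

*Proof.* (a) For $0\le k<n$, let $\Pi_k$ project the first $k$ indices onto $\mathbb U_k(\mathcal T)$, and put $\Pi_n=0$. By (1), these projections decrease from $\Pi_0=I$. Set $\mathcal D_k=(\Pi_{k-1}-\Pi_k)(\mathcal T'-\mathcal T)$. For $k<n$, the operator $\Pi_{k-1}-\Pi_k$ annihilates $\mathcal T$ and acts only on the first $k$ indices. Hence the rows of $\mathcal D_k^{\langle k\rangle}$ lie in $\mathbb V_k(\mathcal T')$. The case $k=n$ is immediate.

(b) Each $y\in\mathbb V_k(\mathcal T')$ equals $x^\top\mathcal T'^{\langle k\rangle}$ for some $x$ with $\|x\|\le\|y\|/\lambda_{\min}(\mathcal T')$. Its distance from $\mathbb V_k(\mathcal T)$ is at most $\|x\|\,\|\mathcal T'-\mathcal T\|_F$. Projecting the rows of $\mathcal D_k^{\langle k\rangle}$ onto $\mathbb V_k(\mathcal T)$ thus gives an element of $\mathbb T$, with an error of norm at most $\|\mathcal D_k\|_F\|\mathcal T'-\mathcal T\|_F/\lambda_{\min}(\mathcal T')$. The $k$-th error lies in the range of $\Pi_{k-1}-\Pi_k$, so the errors are orthogonal. Sum their squares.

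(c) By (1) and (2), in singular bases of $\mathcal T^{\langle k\rangle}$ we have
$$(\mathcal T+\mathcal X)^{\langle k\rangle}=\begin{pmatrix}\Sigma+X_{11}&X_{12}\\X_{21}&0\end{pmatrix}.$$
Replacing the zero block by $X_{21}(\Sigma+X_{11})^{-1}X_{12}$ gives a matrix of rank $r_k$. That block has Frobenius norm at most $\|\mathcal X\|_F^2/\lambda_{\min}(\mathcal T)$. Apply the TTSVD bound of Section II-B. ∎

**Lemma 2.** *Put $q(\mathcal T)=|\mathcal T|_4^2/\lambda_{\min}(\mathcal T)^2$. In the setting of Lemma 1, with $\mathcal E=2^ne_\omega$,*
$$|\mathcal T'-\mathcal T|_4^2\le4n\,q(\mathcal T)q(\mathcal T')\|\mathcal T'-\mathcal T\|_F^2,\qquad\big(\mathbb E\|\mathcal P_{\mathbb T}\mathcal E\|_F^4\big)^{1/2}\le4n\,q(\mathcal T)^2 .$$

*Proof.* Let $\alpha_k(x)=4^k\|\mathcal P_{\mathbb U_k(\mathcal T)}e_x\|^2$ and $\beta_k(y)=4^{n-k}\|\mathcal P_{\mathbb V_k(\mathcal T')}e_y\|^2$. The singular value decomposition gives
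$$\lambda_{\min}(\mathcal T)^2\alpha_k(x)\le4^k\sum_y\mathcal T(x,y)^2=\mathbb E\big[(2^n\mathcal T(\omega))^2\mid\omega_{\le k}=x\big].$$
By Jensen's inequality, $\|\alpha_k\|_{L^2}\le q(\mathcal T)$ under the uniform measure. Likewise $\|\beta_k\|_{L^2}\le q(\mathcal T')$. By independence, the function
$$\Lambda(s)=4\sum_{k=1}^n\alpha_{k-1}(s_{<k})\beta_k(s_{>k})$$
satisfies $\|\Lambda\|_{L^2}\le4nq(\mathcal T)q(\mathcal T')$.

Lemma 1(a) and Cauchy–Schwarz give $4^n(\mathcal T'-\mathcal T)(s)^2\le\Lambda(s)\|\mathcal T'-\mathcal T\|_F^2$, which proves the first bound. For $\mathcal T'=\mathcal T$, the orthogonal form of (2) gives $\|\mathcal P_{\mathbb T}\mathcal E\|_F^2\le\Lambda(\omega)$, which proves the second. ∎

**Lemma 3.** *For every $b\ge1$ there is a pure $b$-qubit state whose density matrix has bond dimension at most $4b$, with $K\le C$ and $\lambda_{\min}\ge(4b)^{-20}$.*

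*Proof.* For $b$ below an absolute constant, take $|0\rangle^{\otimes b}$, which has $K=2^b$. For large $b$, choose $\chi=3\cdot2^{h-2}$ with $b\le\chi^2<4b$. We may assume $\chi\ge38$ and $b\ge2h$. Let
$$\psi(x)=\sqrt\chi\;e_1^\top A_1^{x_1}\cdots A_b^{x_b}e_1,\qquad x\in\{0,1\}^b,$$
where the $\chi\times\chi$ matrices $A_j^0,A_j^1$ have independent circular complex Gaussian entries of variance $1/(2\chi)$. Then $\mathbb E\|\psi\|^2=1$.

*Fourth moment.* Put $W=\sum_s\langle\psi|P_s|\psi\rangle^4$. Wick's formula assigns a permutation of four elements to each site and gives
$$\mathbb EW=\sum_{\pi_1,\dots,\pi_b}\prod_{j=1}^b\phi(\pi_j)\prod_{j=1}^{b-1}\chi^{\operatorname{cyc}(\pi_j^{-1}\pi_{j+1})-4},\qquad\phi(\pi)=\frac1{16}\sum_{i=0}^3\prod_{o}\operatorname{Tr}P_i^{|o|}.$$
Here $\operatorname{cyc}$ counts cycles, and $o$ runs over the cycles of $\pi$. The weight $\phi$ is $1$ on the Klein four-group, $1/2$ on transpositions and 4-cycles, and $1/4$ on 3-cycles. These weights sum to $12$. Hence $\mathbb EW\le12\|M\|^{b-1}$ for the symmetric matrix
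$$M(\pi,\pi')=\sqrt{\phi(\pi)\phi(\pi')}\,\chi^{\operatorname{cyc}(\pi^{-1}\pi')-4}.$$

Split the indices into the Klein group and its complement. The diagonal blocks of $M$ have norms at most $1+3/\chi^2$ and $\frac12(1+19/\chi)\le\frac34$. The off-diagonal block has norm at most $9/\chi$. Since $18xy/\chi\le324x^2/\chi^2+y^2/4$, we get $\|M\|\le1+327/\chi^2$. Thus $\mathbb EW\le C_0:=12e^{327}$.

As $W\ge\|\psi\|^8$, we have $\mathbb E\|\psi\|^4\le\sqrt{C_0}$. The Paley–Zygmund and Markov inequalities now show that, with probability at least $1/(8\sqrt{C_0})$,
$$\|\psi\|^2\ge\tfrac12\quad\text{and}\quad K=W/\|\psi\|^8\le128C_0^{3/2}. \tag{7}$$

*Short products.* Write $s_{\min}$ for the $\min(i,j)$-th singular value of an $i\times j$ matrix. We use the inverse Wishart identity $\mathbb E(\Gamma\Gamma^\dagger)^{-1}=I/(j-i)$ for a standard complex Gaussian $i\times j$ matrix $\Gamma$ with $i<j$ [25].

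Fix a unit row vector $v$. For $j\le h$, let $N_j$ be the $2^j\times\chi$ matrix with rows $vA_1^{x_1}\cdots A_j^{x_j}$. Up to row order, $N_{j+1}=(N_j\oplus N_j)G$, where $G$ stacks $A_{j+1}^0$ and $A_{j+1}^1$. For $j+1<h$ we have $2^{j+1}\le2\chi/3$, so
$$\mathbb E\operatorname{Tr}(N_{j+1}N_{j+1}^\dagger)^{-1}=\frac{4\chi}{\chi-2^{j+1}}\,\mathbb E\operatorname{Tr}(N_jN_j^\dagger)^{-1}\le12\,\mathbb E\operatorname{Tr}(N_jN_j^\dagger)^{-1}.$$
At the last step, $s_{\min}(N_h)\ge s_{\min}(N_{h-1})s_{\min}(G')$, where $G'$ is the compression of $G$ to the row space of $N_{h-1}\oplus N_{h-1}$. It is an independent Gaussian matrix of size $(4\chi/3)\times\chi$, so $\mathbb Es_{\min}(G')^{-2}\le6\chi$.

It follows that $\mathbb Es_{\min}(N_j)^{-2}\le6\chi\cdot12^{h-1}\le\chi^6$ for each $j\le h$. Hence $s_{\min}(N_j)\ge\chi^{-5}$ except with probability $\chi^{-4}$.

*All cuts.* At cut $k$, the matrix of amplitudes is $\sqrt\chi L_kR_k$, where $L_k$ has rows $e_1^\top A_1^{x_1}\cdots A_k^{x_k}$ and $R_k$ is the corresponding right factor. For $k\le h$, the preceding bound applies to $L_k$. For $k>h$, contract the first $k-h$ physical indices with a top left singular vector of $L_{k-h}$. This leaves $\|L_{k-h}\|$ times a matrix distributed as $N_h$. So $s_{\min}(L_k)\ge\chi^{-5}\|L_{k-h}\|$ except with probability $\chi^{-4}$. Symmetric statements hold for $R_k$.

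Also $\mathbb E\|L_k\|_F^2=\mathbb E\|R_k\|_F^2=1$, so each of these norms is at most $\chi^2$ except with probability $\chi^{-4}$. The total failure probability is at most $4b\chi^{-4}\le4/\chi^2$. For large $b$, some realization therefore satisfies all these bounds and (7).

For this realization, $\|L_k\|\ge\|\psi\|/(\sqrt\chi\|R_k\|_F)\ge\chi^{-3}$, and likewise for $R_k$. Hence $s_{\min}(L_k),s_{\min}(R_k)\ge\chi^{-8}$. Since $b\ge2h$, at least one of the two factors has rank $\chi$, so the nonzero singular values of $L_kR_k$ are at least $\chi^{-16}$. As $\|L_kR_k\|_F\le\chi^4$, the nonzero Schmidt coefficients of $\psi/\|\psi\|$ are at least $\chi^{-20}$. The singular values of the coefficient tensor at that cut are products of two Schmidt coefficients. Thus $\lambda_{\min}\ge\chi^{-40}\ge(4b)^{-20}$. ∎

## Proof of Theorem 2

Assume $\rho\ne0$. Put $\rho_B=\operatorname{Tr}_A\rho$ and $\beta=R^{1/4}\|\rho_B\|_F$. The map $\Phi(X)=\operatorname{Tr}_A[(X\otimes I)\rho]$ preserves positivity, and $\Phi(I)=\rho_B$.

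Let $X=\sum_ix_iQ_i$ be the spectral decomposition of a Hermitian matrix, with $\sum_iQ_i=I$. The numbers $c_{ij}=\langle\Phi(Q_i),\Phi(Q_j)\rangle$ are symmetric and nonnegative. Therefore
$$\|\Phi(X)\|_F^2=\sum_{i,j}x_ix_jc_{ij}\le\sum_{i,j}x_i^2c_{ij}=\langle\Phi(X^2),\rho_B\rangle .$$
Consequently, for Hermitian matrices $Z_k$,
$$\sum_kZ_k^2\preceq\sqrt R\,I\quad\Longrightarrow\quad\sum_k\|\Phi(Z_k)\|_F^2\le\beta^2. \tag{$*$}$$

A real singular value decomposition in a Hermitian product basis gives $\rho=\sum_kX_k\otimes Y_k$ with at most $R$ terms. All factors are Hermitian, the $X_k$ are orthonormal, and $\sum_k\|Y_k\|_F^2=\|\rho\|_F^2$. The matrix $\sum_kX_k^2$ has trace at most $R$. Let $Q$ project onto its eigenvalues above $\sqrt R$, so that $\operatorname{rank}Q\le\sqrt R$.

Set $\rho_1=Q\rho Q$ and $\rho_2=Q^\perp\rho Q^\perp$, with the identity on $B$ understood. In
$$\rho=\rho^{1/2}Q\rho^{1/2}+\rho^{1/2}Q^\perp\rho^{1/2},$$
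the two terms have the same Frobenius norms as $\rho_1$ and $\rho_2$. Hence $\|\rho\|_F\le\|\rho_1\|_F+\|\rho_2\|_F$.

*Estimation of $\rho_1$.* Let $Z_k$ be a Hermitian orthonormal basis of the operators on the range of $Q$. Then $\sum_kZ_k^2=(\operatorname{rank}Q)Q$ and $\rho_1=\sum_kZ_k\otimes\Phi(Z_k)$. By $(*)$, $\|\rho_1\|_F\le\beta$.

*Estimation of $\rho_2$.* Now let $Z_k=Q^\perp X_kQ^\perp$. Then $\sum_kZ_k^2\preceq Q^\perp(\sum_kX_k^2)Q^\perp\preceq\sqrt R\,I$. By $(*)$ and Cauchy–Schwarz,
$$\|\rho_2\|_F^2=\langle\rho_2,\rho\rangle=\sum_k\langle Y_k,\Phi(Z_k)\rangle\le\beta\|\rho\|_F .$$

Thus $z=(\|\rho\|_F/\beta)^{1/2}$ satisfies $z^2\le1+z$. It follows that $z^4\le((1+\sqrt5)/2)^4<7$. ∎

## Proof of Theorem 3

*Part (a).* We have $p_0:=p(0,\dots,0)\ge2^{-n}$, and Cauchy–Schwarz gives $K\ge4^np_0^2+(1-p_0)^2$. Considering $p_0\le1/2$ and $p_0>1/2$ separately shows that $K\ge5/4$.

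For the main bound, put $y=1/(5\sqrt r)$ and use the test function
$$F(s)=\sum_Sy^{w(S)}\,2^{|S|}\,\mathbf 1[s_S=0].$$
A set is determined by its walls and by whether it contains site $1$. Hence (4) gives
$$\mathbb E_pF\ge\frac17\sum_S\Big(\frac y{\sqrt r}\Big)^{w(S)}=\frac27\Big(1+\frac1{5r}\Big)^{n-1}.$$
Under the uniform measure,
$$\mathbb EF(\omega)^2=\sum_{S,S'}y^{w(S)+w(S')}\,2^{-|S\triangle S'|}.$$
Fix $U=S\triangle S'$ and sum over $S$. Each wall of $U$ contributes $2y$, and every other bond contributes $1+y^2$. Summing over $U$ then gives
$$\mathbb EF(\omega)^2=2v^\top M^{n-1}v,\qquad v=\begin{pmatrix}1\\2^{-1/2}\end{pmatrix},\quad M=\begin{pmatrix}1+y^2&\sqrt2y\\\sqrt2y&(1+y^2)/2\end{pmatrix}.$$
Since $2\sqrt2y|x_1x_2|\le4y^2x_1^2+x_2^2/2$, we have $\|M\|\le1+5y^2=1+1/(5r)$. So $\mathbb EF(\omega)^2\le3(1+1/(5r))^{n-1}$. Finally, Cauchy–Schwarz gives
$$K\ge\frac{(\mathbb E_pF)^2}{\mathbb EF(\omega)^2}\ge\frac4{147}\Big(1+\frac1{5r}\Big)^{n-1}.$$

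*Part (b).* For $r<4$, take $|0\rangle^{\otimes n}$. Otherwise split the chain into at most $1+8n/r$ blocks of length at most $\lfloor r/4\rfloor$, and take the tensor product of the states from Lemma 3. Kurtosis is multiplicative, and $\lambda_{\min}$ is the minimum of its values on the blocks. This proves (b).

The statement about $M_2$ follows from (a) and (b) with $r=\chi^2$. ∎

## Proof of Theorem 4

Put $\ell=\lceil\log_4(n/a)\rceil$. The hypotheses give
$$1\le\ell\le a\le n/8,\qquad n4^{-\ell}\le a,\qquad2^\ell\le2\sqrt{n/a}.$$
Let $g_k(s)$ be the indicator of $s_k=\dots=s_{k+\ell-1}=0$. For a string $x$ of any length, let $G(x)$ count its windows of $\ell$ consecutive zeros, including overlapping ones. Define
$$\mathbb B=\{s:G(s)>4a\}.$$

*The set $\mathbb B$ is small.* Expand $2^G=\prod_k(1+g_k)$ as a sum over sets of starting positions. Split each such set into maximal clusters whose consecutive gaps are less than $\ell$. Different clusters cover disjoint sites. A cluster with gaps $d_1,\dots,d_j$ has expectation $4^{-\ell-d_1-\dots-d_j}$. The clusters with a given first position thus have total weight at most $4^{-\ell}\sum_{j\ge0}3^{-j}=\frac32 4^{-\ell}$. Therefore
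$$\mathbb E\,2^{G(\omega)}\le\big(1+\tfrac32 4^{-\ell}\big)^n\le e^{3a/2}\le2^{3a},$$
and Markov's inequality gives $\mathbb P(\omega\in\mathbb B)\le2^{-a}$.

*Most column spaces contain a concentrated vector.* Every string $s$ satisfies
$$\sum_{k=1}^{n-\ell+1}g_k(s)\,\mathbf 1[G(s_{<k})\le4a]\le4a+\ell\le5a. \tag{$**$}$$
To see this, let $k$ be the last contributing index. The windows starting at or before $k-\ell$ lie inside $s_{<k}$, so at most $4a$ of them contribute. At most $\ell$ indices remain.

Let $\delta_k$ be the minimum of $\sum_{x:G(x)\le4a}u(x)^2$ over unit vectors $u\in\mathbb U_{k-1}$, and let $u_k$ attain it. Each column of $\mathcal T^{\langle k-1\rangle}$ lies in $\mathbb U_{k-1}$, and $g_k$ depends only on the column index. Summing over the columns with $g_k=1$ and using (4), we obtain
$$\mathbb E_p\big[g_k\,\mathbf 1[G(s_{<k})\le4a]\big]\ge\delta_k\,\mathbb E_pg_k\ge\frac{\delta_k2^{-\ell}}{7r}.$$
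Together with $(**)$, this yields
$$\sum_k\delta_k\le35\,ra\,2^\ell\le70r\sqrt{an}=\delta n/8 .$$
Hence $\delta_k\le\delta$ for at least $n-\ell-n/8\ge3n/4$ indices $k$.

*Orthogonal tangent directions.* By (1), the ratios $r_k/r_{k-1}$ lie in $[1/4,4]$. Their product is $1$, so at most $n/2$ of them equal $1/4$. Thus at least $n/4$ indices satisfy both $\delta_k\le\delta$ and $4r_k>r_{k-1}$. For each such $k$, choose a unit vector $v_k\in(\mathbb R^4\otimes\mathbb V_k)\ominus\mathbb V_{k-1}$.

The tensor $u_k\otimes v_k$ is tangent by (2). For $j<k$, (1) places $u_j\otimes v_j$ in $\mathbb R^{4^{k-1}}\otimes\mathbb V_{k-1}$, which is orthogonal to $u_k\otimes v_k$. Finally, $s\notin\mathbb B$ implies $G(s_{<k})\le4a$. So $u_k\otimes v_k$ has squared norm at most $\delta_k$ outside $\mathbb B$. ∎

## Proof of Theorem 5

For a given $m$, set $a=\log_2(16mn)$ and $\delta=560r\sqrt{a/n}$. In (a) and (b) we show that $\delta$ is bounded below by an absolute constant, which gives $16mn\ge e^{cn/r^2}$. We may therefore assume $\delta<1$.

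Let $\mathcal X$ be any one of the directions in Theorem 4. The sample meets $\mathbb B$ with probability at most $1/16$. The samples outside $\mathbb B$ contribute at most $m\delta$ in expectation to the sum below. By Markov's inequality,
$$\mathbb P\Big(\sum_{t<m}\langle\mathcal E_t,\mathcal X\rangle^2\le16m\delta\Big)\ge\frac78. \tag{$\dagger$}$$

*Part (a).* The events in (6) and $(\dagger)$ intersect, so $\delta\ge1/32$.

*Part (b).* Take $m=\lceil9/\eta\rceil\le10/\eta$ and $\mathcal T_0=\operatorname{TTSVD}_{\mathbf r}(\mathcal T^*+h\mathcal X)$, and let $h\to0$. Fix an index sequence. By Lemma 1(c), continuity of the tangent projection and induction,
$$\mathcal T_t=\mathcal T^*+h\mathcal W_t+o(h),\qquad\mathcal W_0=\mathcal X,\quad\mathcal W_{t+1}=\mathcal W_t-\eta\langle\mathcal E_t,\mathcal W_t\rangle\mathcal P_{\mathbb T}\mathcal E_t .$$
The trimming threshold of [1] tends to a value of at least $\frac{10}9\|\mathcal T^*\|_\infty$, so trimming is inactive for small $h$.

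There are finitely many index sequences of length $m$. Along some sequence $h\to0$, the set of those satisfying (5) is therefore constant. This set has probability at least $1/2$, and on it
$$\|\mathcal W_t\|_F^2\le2\quad(t\le m),\qquad\|\mathcal W_m\|_F^2\le2e^{-9/4}<\tfrac14 .$$
Since $\mathcal W_t$ is independent of $\omega_t$, the sum $\sum_{t<m}\langle\mathcal E_t,\mathcal W_t\rangle^2\mathbf 1[\|\mathcal W_t\|_F^2\le2]$ has expectation at most $2m$. It is thus at most $16m$ with probability at least $7/8$.

Some sequence satisfies both of these events and the event in $(\dagger)$. For that sequence, Cauchy–Schwarz gives
$$\frac12\le\langle\mathcal X,\mathcal W_0-\mathcal W_m\rangle=\eta\sum_{t<m}\langle\mathcal E_t,\mathcal X\rangle\langle\mathcal E_t,\mathcal W_t\rangle\le16\eta m\sqrt\delta\le160\sqrt\delta .$$
Hence $\delta\ge320^{-2}$, and $160n/\eta\ge16mn\ge e^{cn/r^2}$.

*Part (c).* We use Assouad's hypercube method [26]. Put $h=\sigma/(8\sqrt{m\delta})$, so that $\varepsilon=8h\sqrt n$. For $\theta\in\{0,1\}^J$, let
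$$\mathcal T_\theta=\operatorname{TTSVD}_{\mathbf r}\Big(\mathcal T^*+h\sum_j\theta_j\mathcal X_j\Big)=\mathcal T^*+h\sum_j\theta_j\mathcal X_j+O(\sigma^2).$$
The expansion follows from Lemma 1(c), with everything except $\sigma$ fixed. For small $\sigma$, these tensors lie in $\mathbb M_{\mathbf r}$ within distance $\varepsilon$ of $\mathcal T^*$.

Consider two vertices that differ only in coordinate $j$. On the event $(\dagger)$ for $\mathcal X_j$, their vectors of observation means are at distance at most $\sigma/2+O(\sigma^2)$. The two laws of the data are therefore at total variation distance at most $\frac18+\frac14+O(\sigma)\le\frac12$.

Given an estimator $\widehat{\mathcal T}$, put $\hat\theta_j=\mathbf 1[\langle\widehat{\mathcal T}-\mathcal T^*,\mathcal X_j\rangle>h/2]$. For uniform $\theta$, each coordinate is wrong with probability at least $1/4$. So at least $J/8$ coordinates are wrong with probability at least $1/7$, and the same holds for some fixed $\theta$. On that event, for small $\sigma$,
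$$\|\widehat{\mathcal T}-\mathcal T_\theta\|_F\ge\frac h2\sqrt{\frac n{32}}-O(\sigma^2)\ge\frac\varepsilon{100}.\qquad∎$$

## Proof of Theorem 6

Put $q_*=q(\mathcal T^*)=\sqrt K/\lambda^2\ge1$, so that $\eta\le2^{-17}n^{-2}q_*^{-4}$.

*Fourth moments near the target.* Let $\mathcal T\in\mathbb M_{\mathbf r}$ have tangent space $\mathbb T$, and suppose $\mathcal D=\mathcal T-\mathcal T^*$ satisfies $\|\mathcal D\|_F\le\zeta$. Then $\lambda_{\min}(\mathcal T)\ge\lambda/2$, and Lemma 2 gives
$$|\mathcal D|_4^2\le16nq_*\zeta^2\lambda^{-2}|\mathcal T|_4^2\le\tfrac14|\mathcal T|_4^2 .$$
By the triangle inequality, $|\mathcal T|_4\le2|\mathcal T^*|_4$, so $q(\mathcal T)\le16q_*$. Cauchy–Schwarz and both parts of Lemma 2 now yield
$$\mathbb E\big[\langle\mathcal E,\mathcal D\rangle^2\|\mathcal P_{\mathbb T}\mathcal E\|_F^2\big]\le2^{16}n^2q_*^4\|\mathcal D\|_F^2\le\frac{\|\mathcal D\|_F^2}{2\eta}.$$

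*The tangent step.* Lemma 1(b) gives $\|\mathcal P_{\mathbb T}\mathcal D\|_F^2\ge\frac34\|\mathcal D\|_F^2$. Also $\mathbb E\|\mathcal P_{\mathbb T}\mathcal E\|_F^2=\operatorname{dof}$. Write $b_t^+=\|\mathcal T_t^+-\mathcal T^*\|_F$, and let $\mathbb E_t$ denote expectation given the past. If $b_t\le\zeta$, expanding the square in (3) gives
$$\mathbb E_t(b_t^+)^2\le\Big(1-\frac{3\eta}2+\frac\eta2\Big)b_t^2+\eta^2\sigma^2\operatorname{dof}=(1-\eta)b_t^2+\eta^2\sigma^2\operatorname{dof}. \tag{8}$$

*The retraction.* Define
$$Z_0=b_0^2,\qquad Z_{t+1}=(b_t^+)^2+\frac\eta4\big((b_t^+)^2+b_t^2\big),$$
and let $\tau$ be the first time that $Z_t>\zeta^2$. We claim that $\mathcal T_t\in\mathbb M_{\mathbf r}$ and $b_t^2\le Z_t$ for all $t<\tau$.

Suppose this holds at $t$ and that $t+1<\tau$. Then $b_t,b_t^+\le\zeta$, and the tangent step has norm at most $b_t+b_t^+\le\lambda/4$. By Lemma 1(c),
$$b_{t+1}\le b_t^++\frac{2\sqrt n}\lambda(b_t+b_t^+)^2\le b_t^++\frac\eta{24}(b_t+b_t^+).$$
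Squaring gives $b_{t+1}^2\le(b_t^+)^2+\frac\eta8(b_t+b_t^+)^2\le Z_{t+1}$. Since $b_{t+1}<\lambda$, no TT rank has dropped. This proves the claim. With (8), it follows that on $\{\tau>t\}$,
$$\mathbb E_tZ_{t+1}\le(1-\eta/2)Z_t+2\eta^2\sigma^2\operatorname{dof}. \tag{9}$$

*Part (a).* If $\sigma=0$, then $(1-\eta/2)^{-(t\wedge\tau)}Z_{t\wedge\tau}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\gamma$ it never exceeds $Z_0/\gamma\le\zeta^2$. On this event $\tau=\infty$, and (a) follows.

*Part (b).* By (9), $\mathbb EZ_{m\wedge\tau}\le b_0^2+2m\eta^2\sigma^2\operatorname{dof}$, so $\mathbb P(\tau\le m)\le\gamma$. Iterating (9) also gives
$$\mathbb E\big[Z_m\mathbf 1[\tau>m]\big]\le(1-\eta/2)^mb_0^2+4\eta\sigma^2\operatorname{dof}.$$
Markov's inequality completes the proof of (b).

*Part (c).* Let $a_t$ be the projection of $\mathcal E_t$ onto the tangent space at $\mathcal T^*$. On that space $\mathbb Ea_ta_t^\top=I$, and Lemma 2 gives
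$$\mathbb E\Big\|\frac1m\sum_{t<m}a_ta_t^\top-I\Big\|_F^2\le\frac{\mathbb E\|a_0\|^4}m\le\frac{16n^2q_*^4}m\le\frac18 .$$
So the deviation is at most $1/2$ with probability at least $1/2$, which implies (6). ∎

## VII. Conclusion and Discussion

Positivity and small bond dimension together force Pauli weight onto strings that uniform sampling rarely visits. As a result, the rate of [1] with an inverse-polynomial step size holds for no sequence of qubit states of bounded bond dimension. It does hold for suitable states once the bond dimension reaches $n/\log n$. These statements are asymptotic and their constants are not optimized, so they do not conflict with the experiments of [1] on at most 32 qubits. They also do not apply to adaptive choices of observables, or to protocols that record every single-qubit outcome of a product measurement.

Two questions remain. The exponent $n/r$ is sharp for kurtosis and for mean-square contraction of the tangent step, but for restricted isometry and admissible step sizes our bounds leave a gap between $n/r^2$ and $n/r$. It would also be useful to characterize the states for which positivity gives the saving of Proposition 2, and to realize that saving with an efficient algorithm.
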